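\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}

\title{Rectangle Instruments for Conditional Moment Inequalities with Many Covariates: A Fourth Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiscale tests of conditional moment inequalities use indicators of rectangles as instruments, and there are exponentially many of these in the number $d$ of covariates. We show that, for every covariate distribution, all of them can be approximated to within $\eps$ in $L_1$ by $[0,1]$-valued instruments from one linear space of dimension $\exp\{d^{1/4}\,\mathrm{polylog}(d/\eps)\}$. The space depends on the distribution and is constructed explicitly. For $[0,1]$-valued instruments, the exponent $1/4$ cannot be lowered. With iid data and a bounded moment function, it follows that the moment process indexed by rectangles can be coupled with a gaussian process, uniformly over all distributions, with up to $(\log n)^{4-o(1)}$ covariates. Standard coupling bounds require $d=o(\log n)$. In the same setting we obtain a polynomial time test with an analytic critical value. It controls size in finite samples and detects violations on rectangles whose magnitude is any negative power of $\log n$. As a by-product, DNF formulas of polynomial size in $d$ variables can be learned under every distribution in time $\exp\{d^{1/4}\,\mathrm{polylog}\,d\}$. The best previous exponent known to us is $1/3$.
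\end{abstract}

\section{Introduction}

A conditional moment inequality $E(m(W_i,\theta)|X_i)\ge 0$ is usually tested by multiplying the moment function by nonnegative functions of the covariates, called instruments. Indicators of rectangles are a standard choice. Armstrong and Chan (2016) search over rectangles of all locations and all scales above a cutoff, and obtain a test that has an analytic critical value and adapts to unknown smoothness. Their theory holds the number $d$ of covariates fixed. This paper asks how many covariates methods based on rectangles can accommodate.

There are two obstacles. The first is distributional. As Armstrong and Chan explain in their comparison with intermediate gaussian approximations, the classical coupling for the moment process has error $n^{-1/[2(d+1)]}$ up to logarithms. The second is computational: even binary covariates generate $3^d$ nonempty rectangles. Both suggest that gaussian approximation of the process, and computation in polynomial time, should end when $d$ is of order $\log n$.

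We show that both continue almost to $d=(\log n)^4$, with no assumption on the distribution of the covariates. The reason is an approximation theorem.

\begin{itemize}
\item For every distribution on $\mathbb{R}^d$, one linear space of dimension $\exp\{d^{1/4}\,\mathrm{polylog}(d/\eps)\}$ contains a $[0,1]$-valued approximation to every rectangle, with $L_1$ error at most $\eps$ (Theorem \ref{main_thm}). For some distributions, any space with this property at $\eps=1/20$ has dimension at least $\exp(cd^{1/4})$ (Theorem \ref{lower_thm}).

\item Suppose that the data are iid, the moment function is bounded, and $d$ is at most $(\log n)^4$ divided by a power of $\log\log n$. At a given parameter value, the entire moment process is then close to a gaussian process in supremum norm, uniformly over distributions (Theorem \ref{gauss_thm}).

\item Under the same conditions, a linear program of polynomial size gives a test that controls size in finite samples. It is consistent against violations on rectangles whose magnitude is any negative power of $\log n$, and its critical value requires no simulation (Theorems \ref{size_thm} and \ref{power_thm}).

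\item With $d$ binary covariates and any distribution, conjunctions can be learned agnostically, and DNF formulas of polynomial size can be PAC learned, in time $\exp\{d^{1/4}\,\mathrm{polylog}\,d\}$, to inverse polynomial accuracy (Corollary \ref{learn_cor}).
\end{itemize}

These results concern orders of growth. The logarithmic factors are large, and the construction is not offered as a practical procedure. Also, the lower bound is for approximation by $[0,1]$-valued instruments. We do not prove that the resulting ranges for gaussian approximation or for computation are the largest possible.

\subsection{Related Literature}

Tests based on large classes of nonnegative instruments are studied by Andrews and Shi (2013), Armstrong (2014), Armstrong and Chan (2016) and Chetverikov (2018). Chen and Lee (2019) reduce the dimension of the conditioning variable by using the index structure of discrete choice models. We use no structure of this kind.

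For rectangles, the general couplings of Rio (1994), Berthet and Mason (2006), Cattaneo and Yu (2024) and Cattaneo, Masini and Underwood (2026) have errors that decay at best like $n^{-c/d}$. High dimensional central limit theorems, such as those of Chernozhukov, Chetverikov, Kato and Koike (2026), allow far larger $d$ if one only needs the distribution of a maximum. They do not couple the whole process, and they do not address computation of the maximum.

The closest results are in learning theory and communication complexity, where a rectangle in $\{0,1\}^d$ is called a conjunction. Polynomials of degree of order $\sqrt d$ approximate all conjunctions pointwise (Nisan and Szegedy, 1994). Kalai, Klivans, Mansour and Servedio (2008) use this for agnostic learning. The exponent $1/2$ cannot be improved for pointwise approximation by a fixed space (Klivans and Sherstov, 2010). Klivans and Servedio (2004) learn DNF formulas with exponent $1/3$. Diakonikolas, Kane and Ren (2025) and Chen, Patel and Servedio (2025) reach $1/3$ for agnostic learning of conjunctions. These are the best running times that we know of.

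The exponent $1/4$ appears in Bottesch, Gavinsky and Klauck (2015). They state upper and lower bounds of this order for the quantum communication complexity of set disjointness under product distributions. Their upper bound corresponds to an existence statement for binary covariates, with the error averaged over a distribution of rectangles that the protocol must know. Its cost grows polynomially in $1/\eps$, and is uninformative at the accuracy $\eps<1/d$ that we need for gaussian approximation. Our proof is different and does not use their result.

We borrow several ideas. Lemma \ref{cond_lemma} is a version of the sifting and spectral positivity arguments of Kelley and Meka (2023) and Kelley, Lovett and Meka (2024). Repeated removal of pseudorandom pieces is used by Abboud et al.\ (2024). Covering by small sets fixed in advance is in the spirit of the container method (Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015). The use of Chebyshev polynomials is classical, and our lower bound adapts the method of Razborov (2003). The main new step is Proposition \ref{cover_prop}.

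\subsection{Notation and Plan for Paper}

We write $E_n$ for the sample mean, $1_R$ for the indicator of $R$, and $[p]=\{1,\ldots,p\}$. A rectangle is a product of intervals, which may be empty, unbounded, open or closed. Vector inequalities hold in every coordinate. For vectors and tensors, $\|\cdot\|$ is the square root of the sum of squared entries. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Section \ref{setup_sec} states the approximation theorem and the lower bound. Sections \ref{inference_sec} and \ref{power_sec} treat inference and power, Section \ref{learn_sec} gives the application to classification, and Section \ref{conclusion_sec} concludes. Proofs are in the appendices.

\section{Setup and Approximation Theorem}\label{setup_sec}

The null hypothesis, for a given $\theta$, is
\begin{align}\label{null_eq}
E(m_j(W_i,\theta)|X_i)\ge 0 \quad\text{a.s.},\qquad j=1,\ldots,d_Y .
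\end{align}
The number $d_Y$ of inequalities is fixed. The dimension $d$ of $X_i$ and the distribution $P$ of the data may change with $n$.

\begin{assumption}\label{basic_assump}
The observations $\{(X_i,W_i)\}_{i=1}^n$ are iid, $X_i\in\mathbb{R}^d$, and $|m_j(W_i,\theta)|\le 1$ for each $j$.
\end{assumption}

The bound holds, for example, in quantile regression with censored or missing outcomes. The covariates may be discrete, continuous or mixed, and arbitrarily dependent on each other.

For $0<\eps\le 1/4$ and a sufficiently large absolute constant $C_0$, define
\begin{align*}
N(d,\eps)=\left\lceil \exp\{C_0\,d^{1/4}\log^{27}(d/\eps)\}\right\rceil .
\end{align*}

\begin{theorem}\label{main_thm}
Let $P_X$ be any distribution on $\mathbb{R}^d$ and let $0<\eps\le 1/4$. There is a linear space $\cH$, spanned by at most $N(d,\eps)$ indicator functions and containing the constants, such that for every rectangle $R$ some $g_R\in\cH$ satisfies
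\begin{align*}
0\le g_R(x)\le \min\{1,\,1_R(x)+\eps\}\ \text{ for all }x,
\qquad \int |g_R-1_R|\,dP_X\le\eps .
\end{align*}
If $P_X$ is the empirical distribution of $n$ points, the spanning functions can be constructed, and evaluated at any point, in time polynomial in $n$ and $N(d,\eps)$.
\end{theorem}

Since $g_R$ is nonnegative, it is itself a valid instrument. Thus every rectangle inequality is, up to $\eps$, a valid linear restriction on a single vector of $N(d,\eps)$ unconditional moments. The approximation error affects power but not size.

\begin{theorem}\label{lower_thm}
For every sufficiently large $d$, there is a distribution $P_X$ on $\{0,1\}^d$ with the following property. Suppose that a linear space contains, for every rectangle $R$, a function $g_R$ with $0\le g_R\le 1$ almost surely and $\int|g_R-1_R|\,dP_X\le 1/20$. Then its dimension is at least $\exp(cd^{1/4})$.
\end{theorem}

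The fourth root in Theorem \ref{main_thm} comes from two square roots. The complement of a rectangle is a union of $2d$ half-spaces, and a point can lie in as many as $d$ of them. We replace these half-spaces by sets from a collection of size $\exp\{\mathrm{polylog}(d/\eps)\}$ that depends only on $P_X$. The new sets have almost the same union, but no point lies in more than about $\sqrt d$ of them. It remains to decide whether a count between $0$ and about $\sqrt d$ is zero, which a polynomial of degree about $d^{1/4}$ can do.

\section{Inference}\label{inference_sec}

We give finite sample bounds and then evaluate them under the following growth condition.

\begin{assumption}\label{growth_assump}
One of the following holds, and $\eps_n=\rho_n^3$.
\begin{itemize}
\item[a.)] $d\le(\log n)^4/(\log\log n)^{109}$, and $\rho_n=(\log n)^{-A}$ for an arbitrary fixed $A\ge 5$.
\item[b.)] $d\le(\log n)^{4-\eta}$ for a fixed $\eta\in(0,4)$, and $\rho_n=\exp\{-(\log n)^{\eta/109}\}$.
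\end{itemize}
\end{assumption}

Because $27/109<1/4$, either case implies
\begin{align}\label{growth_eq}
N(d,\eps_n)=n^{o(1)},\qquad \rho_n^{-1}=n^{o(1)},\qquad \rho_n\,d\log(d/\eps_n)\to 0 .
\end{align}

\subsection{Gaussian Approximation}

Fix $j$ and $\theta$, and let $f_R=m_j(W_i,\theta)1_R(X_i)$. Write $\G_nf=\sqrt n(E_nf-Ef)$, and let $\G_P$ be the centered gaussian process with the same covariance.

\begin{theorem}\label{gauss_thm}
Suppose that Assumption \ref{basic_assump} holds, $n\ge2$ and $0<\eps\le 1/4$. The sample and $\G_P$ can be defined on one probability space so that
\begin{align*}
E\sup_R|\G_nf_R-\G_Pf_R|
\le C\left\{\sqrt{\eps d\log(d/\eps)}+N(d,\eps)^{3/2}\sqrt{\frac{\log n}{n}}\right\},
\end{align*}
where the supremum is over all rectangles. Under Assumption \ref{growth_assump}, with $\eps=\eps_n$, the bound is $o(\rho_n)$ uniformly over $P$.
\end{theorem}

Taking $m_j=1$ gives a Donsker theorem for the empirical distribution function that is uniform over all distributions in these dimensions. The coupling applies to every functional that is Lipschitz in the supremum norm, including the $L_2$ norms behind Cram\'er--von Mises statistics. Its error still vanishes after each moment is divided by its standard deviation, provided that the standard deviation is truncated below at $\rho_n$.

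\subsection{A Test with an Analytic Critical Value}

Let $\cH_n$ be the space of Theorem \ref{main_thm} for the empirical distribution of the $X_i$. Let $\hat N\le N(d,\eps)$ be the dimension of its restriction to the sample points. Define
\begin{align*}
T_{n,j}(\theta)=\max\left\{-E_nm_j(W_i,\theta)g(X_i):\ g\in\cH_n,\ 0\le g(X_i)\le 1\text{ for all }i\right\}.
\end{align*}
With $S_n(\theta)=\max_jT_{n,j}(\theta)$, the test is
\begin{align}\label{test_eq}
\text{reject if } S_n(\theta)>\hat q_{1-\alpha},\qquad
\hat q_{1-\alpha}=\frac{\sqrt{\hat N}+\sqrt{2\log(d_Y/\alpha)}}{\sqrt n}.
\end{align}

\begin{theorem}\label{size_thm}
Suppose that Assumption \ref{basic_assump} and the null hypothesis (\ref{null_eq}) hold. For all $n$, $d$, $\alpha\in(0,1)$ and $0<\eps\le1/4$,
\begin{align*}
P(S_n(\theta)>\hat q_{1-\alpha}\mid X_1,\ldots,X_n)\le\alpha\quad\text{a.s.}
\end{align*}
\end{theorem}

Each $T_{n,j}(\theta)$ is the value of a linear program with at most $N(d,\eps)$ variables and $2n$ constraints. Under Assumption \ref{growth_assump} with $\eps=\eps_n$, the test therefore takes time polynomial in the size of the data, given the values $m_j(W_i,\theta)$ to finite precision. Inverting it gives a confidence region that covers each point of the identified set with probability at least $1-\alpha$. Neither $\cH_n$ nor the critical value depends on $\theta$.

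\section{Power}\label{power_sec}

Call $h$ a $k$-step instrument if $h=\sum_{a=1}^k\gamma_a1_{R_a}$, where the rectangles are disjoint and $\gamma_a\in[0,1]$. Examples are a single rectangle and a $[0,1]$-valued regression tree with $k$ leaves.

\begin{theorem}\label{power_thm}
Suppose that Assumption \ref{basic_assump} holds, and let $\beta\in(0,1)$. The test (\ref{test_eq}) rejects with probability at least $1-\beta$ if, for some $j$ and some $k$-step instrument $h$,
\begin{align*}
-Em_j(W_i,\theta)h(X_i)>2k\eps+\frac{\sqrt{N(d,\eps)}+\sqrt{2\log(d_Y/\alpha)}+\sqrt{2\log(1/\beta)}}{\sqrt n}.
\end{align*}
Under Assumption \ref{growth_assump}, with $\eps=\eps_n$, its power tends to one uniformly over all $(P,\theta)$ such that $Em_j(W_i,\theta)h(X_i)\le-\rho_n$ for some $j$ and some $k$-step instrument with $k\le 1/\rho_n$.
\end{theorem}

The violation may involve all $d$ covariates, and no smoothness or sparsity is needed. When $d$ is fixed, the test of Armstrong and Chan (2016) detects smooth alternatives at polynomial rates under their conditions, which Theorem \ref{power_thm} does not match. The two tests can be combined by dividing $\alpha$ between them.

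\section{Application to Classification}\label{learn_sec}

Searching for a violated inequality is closely related to fitting a classifier. On $\{0,1\}^d$, a union of $k$ rectangles is a DNF formula with $k$ terms. Unions of $k$ disjoint rectangles include conjunctions and decision trees with $k$ leaves.

\begin{corollary}\label{learn_cor}
Let $(X,Y)$ have any distribution on $\{0,1\}^d\times\{0,1\}$, let $k\ge1$ and let $0<\eps<1$. There is an algorithm that uses iid draws of $(X,Y)$, runs in time
\begin{align*}
\exp\{Cd^{1/4}\log^{27}(4dk/\eps)\},
\end{align*}
and with probability at least $0.9$ returns a classifier with the following properties.
\begin{itemize}
\item[a.)] Its error probability exceeds that of the best indicator of a union of $k$ disjoint rectangles by at most $\eps$.
\item[b.)] If $Y$ is almost surely the indicator that $X$ lies in some fixed union of $k$ rectangles, disjoint or not, its error probability is at most $\eps$.
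\end{itemize}
\end{corollary}

As in the earlier algorithms, the classifier that is returned need not itself be a union of $k$ rectangles.

\section{Conclusion}\label{conclusion_sec}

At a small fixed accuracy, the number of basis functions needed to replace all rectangles by $[0,1]$-valued instruments is $\exp(d^{1/4+o(1)})$ for the worst covariate distribution. For bounded moment functions and iid data, this extends gaussian approximation and polynomial time testing to almost $(\log n)^4$ covariates. The gaussian approximation does not inherently require $[0,1]$-valued approximants, so Theorem \ref{lower_thm} leaves open whether it holds for larger $d$.

\appendix

\section{Proof of Theorem \ref{main_thm}}\label{main_app}

Let $p=2d$, and let $b=2^\ell$ be the smallest power of two that is at least $16d/\eps$. We first work on $\cZ=\{0,\ldots,b-1\}^p$, with the sets $\{z\le t\}$ for $t\in\cT=\{-1,\ldots,b-1\}^p$. For a positive integer $L$, put
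\begin{align*}
q=4L,\qquad K=48L^3,\qquad r=64K^2L^4q,\qquad \delta=2^{-3L},\qquad M=50L^2\sqrt p .
\end{align*}
Since $r=O(L^{11})$, there is an absolute integer $L_0$ such that $64r^2\le 2^L$ for all $L\ge L_0$. Take $L=\max\{L_0,\lceil\log_2(2pb)\rceil\}$. Then $L\le C\log(d/\eps)$ and $2^{-L}\le\eps/4$. Each of $\ell+1$, $1+\log_2p$ and $\sum_{i=1}^p1/i$ is at most $L$.

\begin{proposition}\label{cover_prop}
For every distribution $P$ on $\cZ$, there is a family $\cB$ of at most $\exp(CL^{25})$ subsets of $\cZ$ with the following property. For each $t\in\cT$, some sum $\nu_t$ of indicators of members of $\cB$ satisfies
\begin{itemize}
\item[a.)] $\nu_t(z)\le M$ for every $z\in\cZ$;
\item[b.)] $\nu_t(z)\ge 1$ whenever $z\not\le t$;
\item[c.)] $P(z\le t,\ \nu_t(z)\ge1)\le 2^{-L}$.
\end{itemize}
\end{proposition}

Sections \ref{cond_sec} and \ref{piece_sec} show how to construct one member of $\cB$. Section \ref{tree_sec} proves the proposition, and Section \ref{finish_sec} deduces the theorem.

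\subsection{A Conditioning Lemma}\label{cond_sec}

We write $P_F$ and $E_F$ for probability and expectation conditional on an event $F$.

\begin{lemma}\label{cond_lemma}
Let $\xi$ be a random vector in $\{0,1\}^\Omega$, where $|\Omega|\le2^L$ and $\|E\xi\|^2\ge2^{-L}$. There is a tuple $J$ of at most $2Lr^2$ elements of $\Omega$ such that $F=\{\xi_\omega=1\text{ for all }\omega\text{ in }J\}$ has probability at least $2^{-2L^2r^2-1}$, and such that
\begin{align*}
\mu=E_F\xi,\qquad \tau=\frac{\langle\xi,\mu\rangle}{\|\mu\|^2},\qquad
\Psi=E_F\left[\tau^{r-q}(\xi-\tau\mu)^{\otimes q}\right]
\end{align*}
satisfy
\begin{align*}
\|\mu\|^2\ge\tfrac12\|E\xi\|^2,\qquad E_F\tau^2\le2,\qquad \|\Psi\|\le2(q/r)^{q/2}\|\mu\|^q .
\end{align*}
\end{lemma}

\begin{proof}
For $J\in\Omega^k$, let $F_J$ be the corresponding event and let $P_J=P(F_J)$. With $\xi'$ an independent copy of $\xi$, put
\begin{align*}
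A_k=\sum_{J\in\Omega^k}P_J^2=E\langle\xi,\xi'\rangle^k,\qquad A_0=1,\qquad \lambda_k=A_{k+1}/A_k .
\end{align*}
By the Cauchy--Schwarz inequality, $\lambda_k$ is nondecreasing. Also $\lambda_0=\|E\xi\|^2\ge2^{-L}$ and $\lambda_k\le|\Omega|\le2^L$. Hence some $k\in\{0,r,\ldots,(2Lr-1)r\}$ satisfies $\lambda_{k+r}\le2^{1/r}\lambda_k$. Fix this $k$ and write $\lambda=\lambda_k$. Then $A_{k+r}\le2\lambda^rA_k$.

For $J\in\Omega^k$ with $P_J>0$, let $a_i(J)=\|E_{F_J}\xi^{\otimes i}\|^2$. Expanding the squared norm gives $\sum_JP_J^2a_i(J)=A_{k+i}$. Jensen's inequality, with weights $P_J^2/A_k$, gives $\sum_JP_J^2a_1(J)^r\ge\lambda^rA_k$. Therefore
\begin{align*}
\sum_JP_J^2\left\{a_1(J)^r-\tfrac14a_r(J)-\tfrac14\lambda^r\right\}\ge\tfrac14\lambda^rA_k .
\end{align*}
Choose $J$ with the largest summand. That summand is at least $\lambda^rA_k/(4|\Omega|^k)$. Since $A_k\ge\lambda_0^k$ and $a_1(J)\le2^L$, we get $P_J^2\ge\frac14 2^{-2L(k+r)}$. This is the probability bound, because $k+r\le2Lr^2$. Since the summand is positive and $a_1(J)=\|\mu\|^2$, we also have $\|\mu\|^2\ge4^{-1/r}\lambda\ge\lambda_0/2$ and
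\begin{align}\label{tensor_eq}
\|E_F\xi^{\otimes r}\|^2\le4\|\mu\|^{2r}.
\end{align}

Write $\xi=\tau\mu+\zeta$, so that $\zeta$ is orthogonal to $\mu$. In the expansion of $E_F\xi^{\otimes r}$, terms with $\zeta$ in different sets of positions are orthogonal. Thus
\begin{align*}
\|E_F\xi^{\otimes r}\|^2=\sum_{i=0}^r\binom ri\|\mu\|^{2(r-i)}\left\|E_F[\tau^{r-i}\zeta^{\otimes i}]\right\|^2 .
\end{align*}
The term $i=q$, together with (\ref{tensor_eq}) and $\binom rq\ge(r/q)^q$, gives the bound on $\Psi$. The term $i=0$ gives $E_F\tau^r\le2$. Since $\tau\ge0$, this implies $E_F\tau^2\le2$.
\end{proof}

\subsection{Extracting One Piece}\label{piece_sec}

In the next lemma, $\Gamma(z)$ lists the coordinates of $z$ that have not yet been dealt with. The objects constructed do not depend on $t$.

\begin{lemma}\label{piece_lemma}
Let $U\subseteq[p]$, let $\Gamma$ map $\cZ$ to subsets of $U$, and let $s\ge1$. Suppose that $A=\{z:|\Gamma(z)|\ge s\}$ has positive probability. There exist a set $B\subseteq A$, a nonempty set $V\subseteq U$, integers $(c_j)_{j\in V}$, and a family $\cC$ of at most $qp^q$ nonempty subsets of $V$, each of size at most $|V|/K^2$, with the following properties.
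\begin{itemize}
\item[a.)] $P(B)\ge2^{-3L^2r^2}P(A)$.
\item[b.)] For every $z\in B$, the set $\Gamma_B(z)=\{j\in\Gamma(z)\cap V:z_j\le c_j\}$ satisfies
\begin{align*}
|\Gamma_B(z)|\ge\frac{s}{12L}\sqrt{|V|/|U|}.
\end{align*}
\item[c.)] For every $t\in\cT$, at least one of the following holds:
\begin{itemize}
\item[i.)] $P(z\le t\mid B)\le\delta$;
\item[ii.)] the set $D_t=\{j\in V:t_j<c_j\}$ is covered by a possibly empty collection $V_1,\ldots,V_u\in\cC$ with $\sum_i\sqrt{|V_i|}\le(L/K)\sqrt{|V|}$.
\end{itemize}
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: choice of $V$ and $c_j$.}
Let $\Omega$ consist of the pairs $(j,I)$, where $j\in U$ and $I$ is one of the $2b-1$ dyadic intervals of $\{0,\ldots,b-1\}$. Define
\begin{align*}
\xi_{j,I}(z)=1\{j\in\Gamma(z),\ z_j\in I\}.
\end{align*}
The coordinates for which $I$ is the whole range show that $\|E_A\xi\|^2\ge s^2/|U|\ge2^{-L}$. Apply Lemma \ref{cond_lemma} under $P_A$, obtaining $F\subseteq A$, $\mu$, $\tau$ and $\Psi$.

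Let $\pi_j=P_F(j\in\Gamma(z))$, and order these numbers as $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$. Choose $i$ to maximize $i\pi_{(i)}^2$. Let $V$ contain the indices of the $i$ largest values, and put $\pi=\pi_{(i)}$. Then $\sum_j\pi_j^2\le L\pi^2|V|$. At each of the $\ell+1$ dyadic levels, $\sum_I\mu_{j,I}^2\le\pi_j^2$. Hence
\begin{align}\label{mu_eq}
\frac{s}{\sqrt{2|U|}}\le\|\mu\|\le L\pi\sqrt{|V|}.
\end{align}

For $j\in V$, let $c_j\in\{0,\ldots,b-1\}$ be a median of $z_j$ given $F$ and $j\in\Gamma(z)$. Each of $\{c_j,\ldots,b-1\}$ and $\{0,\ldots,c_j\}$ is a disjoint union of at most $L$ dyadic intervals. So there are vectors $v_j$ and $w_j$, supported on the coordinates $(j,\cdot)$ and with squared norms at most $L$, such that
\begin{align*}
\langle\xi,v_j\rangle=1\{j\in\Gamma(z),\,z_j\ge c_j\},\qquad
\langle\xi,w_j\rangle=1\{j\in\Gamma(z),\,z_j\le c_j\}.
\end{align*}
Both $\langle\mu,v_j\rangle$ and $\langle\mu,w_j\rangle$ are at least $\pi/2$.

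\emph{Step 2: a lower tail bound.}
Let $G=\{z\in F:\tau(z)\ge1-1/(2r)\}$. Since $E_F\tau=1$ and $E_F\tau^2\le2$, the Paley--Zygmund inequality gives $P_F(G)\ge1/(8r^2)$. On $G$, we have $\tau\ge1/2$ and $\tau^r\ge1/2$.

Suppose that a vector $v$ satisfies
\begin{align}\label{v_eq}
\langle\mu,v\rangle\ge\pi/2,\qquad
\langle\Psi,v^{\otimes q}\rangle\le\left(KL/\sqrt{|V|}\right)^q\|\Psi\| .
\end{align}
The variable $\tau^{r-q}\langle\xi-\tau\mu,v\rangle^q$ is nonnegative because $q$ is even, and its mean under $P_F$ is $\langle\Psi,v^{\otimes q}\rangle$. On $G\cap\{\langle\xi,v\rangle\le\pi/8\}$ we have $\langle\xi,v\rangle\le\tau\langle\mu,v\rangle/2$, so the variable is at least $\frac12(\pi/4)^q$ there. Markov's inequality, Lemma \ref{cond_lemma} and (\ref{mu_eq}) give
\begin{align}\label{tail_eq}
P_F\left(G,\ \langle\xi,v\rangle\le\pi/8\right)
\le4\left(4KL^2\sqrt{q/r}\right)^q=4\cdot2^{-4L}\le\frac{\delta}{16r^2}.
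\end{align}

\emph{Step 3: choice of $B$.}
The vector $w=|V|^{-1}\sum_{j\in V}w_j$ has $\|w\|^2\le L/|V|$, so it satisfies (\ref{v_eq}) by the Cauchy--Schwarz inequality. Define
\begin{align*}
B=\{z\in G:\langle\xi(z),w\rangle>\pi/8\}.
\end{align*}
By (\ref{tail_eq}), $P_F(B)\ge1/(16r^2)$. Together with the bound on $P_A(F)$, this proves (a). For $z\in B$, we have $|\Gamma_B(z)|=|V|\langle\xi(z),w\rangle>\pi|V|/8$. Now (\ref{mu_eq}) and $8\sqrt2<12$ prove (b).

\emph{Step 4: choice of $\cC$.}
Define a tensor on $V^q$ by $\psi(j_1,\ldots,j_q)=\langle\Psi,v_{j_1}\otimes\cdots\otimes v_{j_q}\rangle$. The $v_j$ are orthogonal, so $\|\psi\|\le L^{q/2}\|\Psi\|$. For $0\le i\le q$, let
\begin{align*}
h_i(j_1,\ldots,j_i)=\Big(\sum_{j_{i+1},\ldots,j_q\in V}\psi(j_1,\ldots,j_q)^2\Big)^{1/2}.
\end{align*}
Thus $h_q=|\psi|$ and $h_0=\|\psi\|$, and the Euclidean norm of $h_i(j_1,\ldots,j_{i-1},\cdot)$ is $h_{i-1}(j_1,\ldots,j_{i-1})$.

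Let $\cC^*$ consist of all nonempty upper level sets of all the functions $h_i(j_1,\ldots,j_{i-1},\cdot)$ on $V$. Each function has at most $p$ such sets, so $|\cC^*|\le qp^q$. Let $\cC$ contain the members of $\cC^*$ of size at most $|V|/K^2$.

\emph{Step 5: proof of (c).}
Start with $D=D_t$. As long as $D$ is nonempty and some $V'\in\cC^*$ satisfies
\begin{align}\label{greedy_eq}
\frac{|D\cap V'|}{|D|}\ge K\sqrt{|V'|/|V|},
\end{align}
select such a set and replace $D$ by $D\setminus V'$. A selected set belongs to $\cC$, because the left side is at most one. Over all selections, the left sides add up to at most $\sum_{i=1}^p1/i\le L$. If $D$ becomes empty, then (ii) holds.

Otherwise we stop at a nonempty $D$ for which (\ref{greedy_eq}) fails for every $V'\in\cC^*$. Let $h$ be one of the functions used to define $\cC^*$, with ordered values $h_{(1)}\ge h_{(2)}\ge\cdots$. Integrating over its level sets gives
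\begin{align*}
\frac1{|D|}\sum_{j\in D}h(j)
&\le\frac K{\sqrt{|V|}}\int_0^\infty|\{h>y\}|^{1/2}\,dy\\
&=\frac K{\sqrt{|V|}}\sum_ih_{(i)}\left(\sqrt i-\sqrt{i-1}\right)
\le K\sqrt{L/|V|}\;\|h\| .
\end{align*}
The last step uses $\sqrt i-\sqrt{i-1}\le i^{-1/2}$ and the Cauchy--Schwarz inequality.

Put $v=|D|^{-1}\sum_{j\in D}v_j$. Applying this bound to the indices $j_q,j_{q-1},\ldots,j_1$ in turn,
\begin{align*}
\langle\Psi,v^{\otimes q}\rangle
\le|D|^{-q}\sum_{j_1,\ldots,j_q\in D}|\psi(j_1,\ldots,j_q)|
\le\left(K\sqrt{L/|V|}\right)^q\|\psi\|
\le\left(KL/\sqrt{|V|}\right)^q\|\Psi\| .
\end{align*}
So $v$ satisfies (\ref{v_eq}). If $z\le t$, then $z_j<c_j$ for every $j\in D$, and hence $\langle\xi(z),v\rangle=0$. By (\ref{tail_eq}),
\begin{align*}
P_F(B,\ z\le t)\le\frac{\delta}{16r^2}\le\delta P_F(B),
\end{align*}
which is (i).
\end{proof}

\subsection{Proof of Proposition \ref{cover_prop}}\label{tree_sec}

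We build a tree that does not depend on $t$. A node is a pair $(U,\Gamma)$, where $U\subseteq[p]$ is nonempty and $\Gamma$ maps $\cZ$ to subsets of $U$. Its support is $S=\{z:\Gamma(z)\ne\emptyset\}$ and its weight is $\sqrt{|U|}$. The root has $U=[p]$ and $\Gamma(z)=[p]$ for all $z$.

\paragraph{Decomposing a node.}
Work with a copy $\Gamma'$ of $\Gamma$. Go through the stages $s=2^{\lfloor\log_2p\rfloor},\ldots,2,1$, of which there are at most $L$. In stage $s$, repeat the following for as long as $A=\{z:|\Gamma'(z)|\ge s\}$ satisfies $P(A)>\delta P(S)$. Apply Lemma \ref{piece_lemma} to $(U,\Gamma',s)$, call the resulting set $B$ a piece, and delete $\Gamma_B(z)$ from $\Gamma'(z)$ for every $z\in B$. When the repetition stops, add the current $A$ to the exceptional set $Z$ of the node, and set $\Gamma'(z)=\emptyset$ on $A$.

Every piece deletes at least one coordinate from each of its points. So the procedure ends, and the probabilities of the pieces add up to at most $pP(S)$. By Lemma \ref{piece_lemma}(a), there are at most $p\delta^{-1}2^{3L^2r^2}\le\exp(CL^{24})$ pieces. Also $P(Z)\le L\delta P(S)$. If $j\in\Gamma(z)$ and $z\notin Z$, then $j\in\Gamma_B(z)$ for some piece $B$ containing $z$.

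At the start of stage $s$, we have $|\Gamma'(z)|<2s$ for every $z$. The sets deleted from $\Gamma'(z)$ are disjoint. Write $V_B$ and $\cC_B$ for the objects that come with a piece $B$. Summing Lemma \ref{piece_lemma}(b) within each stage, and then over stages, gives
\begin{align}\label{weight_eq}
\sum_{B\ni z}\sqrt{|V_B|}\le24L^2\sqrt{|U|}\qquad\text{for every }z\in\cZ .
\end{align}

\paragraph{The tree.}
Set $\Gamma_B(z)=\emptyset$ outside $B$. For every piece $B$ and every $V'\in\cC_B$, give the node a child $(V',\,z\mapsto\Gamma_B(z)\cap V')$. The support of this child is contained in $B$. Since $|V'|\le|U|/K^2$, the tree has depth at most $L$, and hence at most $\exp(CL^{25})$ nodes. Let $\cB$ consist of all pieces and exceptional sets of all nodes. Then $|\cB|\le\exp(CL^{25})$.

\paragraph{Definition of $\nu_t$.}
Given $t$, select the root. At each selected node, put its exceptional set on a list, and treat each of its pieces $B$ as follows. If alternative (i) of Lemma \ref{piece_lemma}(c) holds, put $B$ on the list. Otherwise, select the children of $B$ that correspond to the cover in alternative (ii). Let $\nu_t$ be the sum of the indicators of the listed sets.

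\paragraph{Verification.}
Fix $z$, and call a selected node active if its support contains $z$. The parent of an active node is active. By (\ref{weight_eq}) and alternative (ii), the active children of a node $(U,\Gamma)$ have total weight at most
\begin{align*}
(L/K)\cdot24L^2\sqrt{|U|}=\tfrac12\sqrt{|U|}.
\end{align*}
The total weight of all active nodes is therefore at most $2\sqrt p$. In particular, there are at most $2\sqrt p$ of them. Only active nodes contribute to $\nu_t(z)$, and by (\ref{weight_eq}) each contributes at most $1+24L^2\sqrt{|U|}\le25L^2\sqrt{|U|}$. This proves (a).

For (b), suppose that $z_j>t_j$, and consider a selected node with $j\in\Gamma(z)$. The root is such a node. If $z$ is in its exceptional set, we are done. Otherwise $j\in\Gamma_B(z)$ for some piece $B$. Then $t_j<z_j\le c_j$, so $j\in D_t$. Either $B$ is listed, or $j$ lies in a set of the cover, in which case the argument continues at the corresponding selected child. Since the tree is finite, some listed set contains $z$.

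For (c), the bounds just proved show that the probabilities of the listed pieces add up to at most $M$, and that those of the supports of selected nodes add up to at most $2\sqrt p$. Alternative (i) and the bound on exceptional sets give
\begin{align*}
P(z\le t,\ \nu_t(z)\ge1)\le\delta M+2L\delta\sqrt p\le52L^2\sqrt p\,2^{-3L}\le2^{-L},
\end{align*}
since $52L^2\le2^L$ and $\sqrt p\le2^L$. \qed

\subsection{Completion of the Proof}\label{finish_sec}

\paragraph{Discretization.}
For each covariate, cut the real line at its quantiles of orders $2i/b$, $1\le i<b/2$. Take the distinct cut points, and the open intervals that they determine, as cells. There are fewer than $b$ cells, and each open cell has probability at most $2/b$. Number the cells from zero in increasing order. Let $z_j(x)$ be the number of the cell containing $x_j$, and put $z_{d+j}(x)=b-1-z_j(x)$.

For a rectangle $R$, let $R^-$ be the union of the products of cells contained in $R$, and let $R^+$ be the union of those that meet $R$. An interval meets at most two cells that it does not contain, and these are open cells. Hence
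\begin{align}\label{bracket_eq}
R^-\subseteq R\subseteq R^+,\qquad P_X(R^+\setminus R^-)\le4d/b .
\end{align}
Moreover, $R^-=\{x:z(x)\le t\}$ for some $t\in\cT$. Apply Proposition \ref{cover_prop} to the distribution of $z(X)$.

\paragraph{The instruments.}
Let $u=L\lceil\sqrt M\rceil$, let $\mathsf T_u$ be the Chebyshev polynomial of degree $u$, and define
\begin{align*}
Q(y)=\left\{\frac{\mathsf T_u(1+(1-y)/M)}{\mathsf T_u(1+1/M)}\right\}^2 .
\end{align*}
We have $|\mathsf T_u|\le1$ on $[-1,1]$ and $\mathsf T_u(1+1/M)\ge\frac12(1+\sqrt{2/M})^u\ge2^{L-1}$. So $Q(0)=1$, and $0\le Q\le2^{-L}$ on $[1,M]$.

Set $g_R(x)=Q(\nu_t(z(x)))$. Because $\nu_t$ takes integer values in $[0,M]$, this function lies in $[0,1]$. It is at most $2^{-L}$ outside $R^-$, and
\begin{align*}
\int|g_R-1_R|\,dP_X\le4d/b+2^{-L}+2^{-L}\le\eps .
\end{align*}
Let $\cH$ be the span of all products of at most $2u$ functions $1_B(z(x))$ with $B\in\cB$, including the empty product. It contains every $g_R$. The logarithm of the number of these products is at most $CuL^{25}\le Cd^{1/4}L^{27}$, as required. We note for later use that there are at most $(b+1)^{2d}$ distinct functions $g_R$.

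\paragraph{Computation.}
Suppose that $P_X$ is an empirical distribution on $n$ points, and break all ties by a fixed rule. Lemma \ref{cond_lemma} requires a search over at most $\exp(CL^{24})$ tuples. The quantities $A_k$ and $a_i(J)$ are averages of powers of $\langle\xi,\xi'\rangle$ over pairs of sample points. Lemma \ref{piece_lemma} requires sorting, taking medians and computing at most $p^q$ entries of $\psi$. All comparisons involve rational numbers whose length is polynomial in $L$ and $\log n$, since level sets of $h_i$ can be found from $h_i^2$. The tree therefore takes time $n^C\exp(CL^{25})$ to build.

Record, for every piece in order, its stage and the objects $J$, $\mu$, $V$, $(c_j)$ and $\cC$. For any $z\in\cZ$, replaying the deletions from this record determines which members of $\cB$ contain $z$. This evaluates the spanning functions at any point in the stated time. The entries of $\mu$ are ratios of integers that are at most $n$. So, for $n\ge2$, the record takes at most $\exp(CL^{25})\log n\le N(d,\eps)\log n$ bits. \qed

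\section{Proof of Theorem \ref{lower_thm}}

Let $k=\lfloor\sqrt d\rfloor\ge3$. Take $k$ independent categorical variables, each uniform on $[k]$. Let $X$ consist of their $k^2$ dummy variables, padded with zeros. Identify the support with $[k]^k$. For $y\in[k]^k$, the set $R_y=\{x:x_i\ne y_i\text{ for all }i\}$ is a rectangle in the dummies.

Let the space have dimension $N$, and put $G(x,y)=g_{R_y}(x)$. As an integral operator under the uniform distribution, $G$ has rank at most $N$ and Hilbert--Schmidt norm at most one. Its trace norm is therefore at most $\sqrt N$. Define
\begin{align*}
\kappa_\rho(x,y)=\prod_{i=1}^k\left\{1+\rho\,(k1\{x_i=y_i\}-1)\right\}=\sum_{i=0}^k\rho^i\Pi_i(x,y).
\end{align*}
Here $\Pi_i$ is the kernel of the orthogonal projection onto interactions of order $i$. With $x$ and $y$ independent and uniform, let $\phi(\rho)=E[G(x,y)\kappa_\rho(x,y)]$. The coefficients of this polynomial are $\mathrm{tr}(G\Pi_i)$, so each is at most $\sqrt N$ in absolute value.

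Let $\rho_0=-1/(k-1)$. For $\rho\in[\rho_0,1]$, the kernel $\kappa_\rho$ is a probability density, so $0\le\phi(\rho)\le1$. Since $\kappa_{\rho_0}(x,y)=(1-1/k)^{-k}1_{R_y}(x)\le4\cdot1_{R_y}(x)$, we have
\begin{align*}
\phi(\rho_0)\ge1-4/20=0.8,\qquad \phi(0)\le e^{-1}+1/20<0.42 .
\end{align*}
Let $\phi_u$ be the truncation of $\phi$ at degree $u=\lceil\log_2(20\sqrt N)\rceil$. On $[\rho_0,1/2]$, we have $|\phi-\phi_u|\le\sqrt N2^{-u}\le0.05$. Thus $|\phi_u|\le1.05$ on an interval of length at least $1/2$, and Markov's inequality for polynomials gives $|\phi_u'|\le4.2u^2$ there. It follows that
\begin{align*}
0.28\le\phi_u(\rho_0)-\phi_u(0)\le4.2u^2/(k-1).
\end{align*}
Hence $u^2\ge(k-1)/15$, which gives $\log N\ge cd^{1/4}$ for large $d$. \qed

\section{Proof of Theorem \ref{gauss_thm}}

We use two published results. The first is Theorem 1 of Eldan, Mikulincer and Zhai (2020). If $\chi_1,\ldots,\chi_n$ are iid centered vectors in $\mathbb{R}^N$ with $\|\chi_i\|\le\bar\chi$, then $n^{-1/2}\sum_i\chi_i$ is within quadratic Wasserstein distance $\bar\chi\sqrt{N(32+2\log_2n)/n}$ of the centered gaussian vector with the same covariance.

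The second is Lemma 19.36 of van der Vaart (1998). Suppose that $|f|\le1$ and $Ef^2<\sigma^2$ for all $f\in\mathcal F$. Let $N_{[\,]}(y)$ be the $L_2(P)$ bracketing number of $\mathcal F$, and let $\mathcal J=\int_0^\sigma\{1+\log N_{[\,]}(y)\}^{1/2}dy$. Then
\begin{align*}
E^*\sup_{f\in\mathcal F}|\G_nf|\le C\left\{\mathcal J+\mathcal J^2/(\sigma^2\sqrt n)\right\}.
\end{align*}
If $\mathcal J$ is finite, Dudley's entropy bound also gives a version of $\G_P$ with uniformly continuous paths and $E\sup_{f\in\mathcal F}|\G_Pf|\le C\mathcal J$.

Write $Y=m_j(W,\theta)$, $N=N(d,\eps)$ and $\Lambda=\log(d/\eps)$. Apply Theorem \ref{main_thm} to the population distribution of $X$, and let $\mathcal F=\{Y(1_R-g_R)\}$. Its members are bounded by one and have second moments at most $\eps$, so we take $\sigma=2\sqrt\eps$. Using (\ref{bracket_eq}) with a grid of size of order $d/y^2$, and the count of distinct $g_R$, gives $\log N_{[\,]}(y)\le Cd\log\{d/(y\eps)\}$ for $y\le1$. Hence $\mathcal J\le C\sqrt{\eps d\Lambda}$, and
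\begin{align}\label{resid_eq}
E^*\sup_{f\in\mathcal F}|\G_nf|+E\sup_{f\in\mathcal F}|\G_Pf|\le C\left\{\sqrt{\eps d\Lambda}+d\Lambda/\sqrt n\right\}.
\end{align}

From the finite set $\{g_R\}$, choose a basis $g_1,\ldots,g_{N'}$ of its span whose determinant, in some fixed coordinates, is largest in absolute value. Then $N'\le N$. By Cramer's rule, each $g_R$ has coefficients in $[-1,1]$ in this basis. The vector $(Yg_a(X)-EYg_a(X))_{a\le N'}$ has norm at most $2\sqrt N$. The first result above and the Cauchy--Schwarz inequality give a coupling with
\begin{align}\label{finite_eq}
E\sup_R|\G_n(Yg_R)-\G_P(Yg_R)|\le CN^{3/2}\sqrt{(\log n)/n}.
\end{align}
Extend this coupling to the sample and to the whole gaussian process by drawing each from its conditional distribution given the corresponding vector.

Adding (\ref{resid_eq}) and (\ref{finite_eq}), and using $d\Lambda\le N$, proves the bound. The supremum in the theorem is measurable, since every rectangle indicator is a pointwise limit of indicators of rectangles with rational endpoints. The final claim follows from (\ref{growth_eq}). \qed

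\section{Remaining Proofs}

\begin{proof}[Proof of Theorem \ref{size_thm}]
Condition on the covariates, which fixes $\cH_n$. For a given $j$, let $e_i=m_j(W_i,\theta)-E(m_j(W_i,\theta)|X_i)$. These variables are independent and centered. Each has variance at most one and lies in an interval of length two.

Let $\Delta$ be the maximum of $-E_ne_ig(X_i)$ over the functions $g$ allowed in the definition of $T_{n,j}$. Under the null, $T_{n,j}(\theta)\le\Delta$. Let $\Pi$ be the orthogonal projection in $\mathbb{R}^n$ onto the restriction of $\cH_n$ to the sample. Then $\Delta\le\|\Pi e\|/\sqrt n$ and $E\|\Pi e\|^2\le\hat N$, so $E\Delta\le(\hat N/n)^{1/2}$.

Changing one $e_i$ changes $\Delta$ by at most $2/n$. The bounded differences inequality gives $P(\Delta>E\Delta+y)\le\exp(-ny^2/2)$. Take $y=\{2\log(d_Y/\alpha)/n\}^{1/2}$ and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power_thm}]
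Let $h=\sum_a\gamma_a1_{R_a}$, and put $\tilde g=\sum_a\gamma_ag_{R_a}\in\cH_n$. The rectangles are disjoint, so Theorem \ref{main_thm} gives $0\le\tilde g\le1+k\eps$ and $E_n|\tilde g-h|\le k\eps$. The function $g=\tilde g/(1+k\eps)$ is allowed in the definition of $T_{n,j}$, and $E_n|g-h|\le2k\eps$. Hence
\begin{align*}
S_n(\theta)\ge-E_nm_j(W_i,\theta)h(X_i)-2k\eps .
\end{align*}
The first claim follows from Hoeffding's inequality and $\hat N\le N(d,\eps)$. The second follows from (\ref{growth_eq}) and $2k\eps_n\le2\rho_n^2$, on taking $\beta=1/n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{learn_cor}]
The argument follows the regression and rounding method of Kalai et al.\ (2008). Let $\eps'=\eps/(4k)$, $N=N(d,\eps')$ and $n=N^3$. Draw $n$ observations and construct $\cH_n$ with accuracy $\eps'$. The covariates are binary, so we can use $z_j(x)=x_j$ for $j\le d$ in place of the quantile cells.

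By linear programming, find $\hat g\in\cH_n$ that minimizes the sample mean of
\begin{align*}
\mathcal L(g)=Y\,(1-g(X))_++(1-Y)\,g(X)_+ .
\end{align*}
Return $1\{\hat g>y\}$, with $y$ chosen to minimize the sample error. A threshold drawn uniformly from $(0,1)$ has expected sample error at most $E_n\mathcal L(\hat g)$, so the chosen threshold does at least as well.

The loss $\mathcal L$ is 1-Lipschitz in $g(X)$. For any $h=\sum_{a=1}^k1_{R_a}$, comparison with $\sum_ag_{R_a}$ therefore gives $E_n\mathcal L(\hat g)\le E_n\mathcal L(h)+\eps/4$. If the hypothesis of (b) holds, use the rectangles given there, for which $\mathcal L(h)=0$ almost surely. Otherwise use a best disjoint family, for which $\mathcal L(h)$ is the indicator of misclassification. In both cases, Hoeffding's inequality gives $E_n\mathcal L(h)\le E\mathcal L(h)+\eps/4$ with probability at least $0.95$.

It remains to compare sample error with population error. By Section \ref{finish_sec}, $\cH_n$ is determined by a record of at most $N\log n$ bits. For each record, thresholds of functions in the space form a class of VC dimension at most $N$. So the returned classifier belongs to a fixed class whose growth function at $2n$ is at most $\exp(CN\log n)$. By the Vapnik--Chervonenkis inequality, with probability at least $0.95$, sample and population errors differ by at most $C\sqrt{N(\log n)/n}$ throughout this class. Since $N\ge(4/\eps)^{C_0}$, this is at most $\eps/4$. Adding the three errors proves the corollary, and the running time is polynomial in $N$.
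\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Abboud, A., N. Fischer, Z. Kelley, S. Lovett and R. Meka (2024): ``New graph decompositions and combinatorial Boolean matrix multiplication algorithms,'' \emph{Proceedings of STOC}.

Andrews, D. W. K. and X. Shi (2013): ``Inference based on conditional moment inequalities,'' \emph{Econometrica}, 81, 609--666.

Armstrong, T. B. (2014): ``Weighted KS statistics for inference on conditional moment inequalities,'' \emph{Journal of Econometrics}, 181, 92--116.

Armstrong, T. B. and H. P. Chan (2016): ``Multiscale adaptive inference on conditional moment inequalities,'' \emph{Journal of Econometrics}, 194, 24--43. arXiv:1212.5729.

Balogh, J., R. Morris and W. Samotij (2015): ``Independent sets in hypergraphs,'' \emph{Journal of the American Mathematical Society}, 28, 669--709.

Berthet, P. and D. M. Mason (2006): ``Revisiting two strong approximation results of Dudley and Philipp,'' arXiv:math/0612701.

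Bottesch, R., D. Gavinsky and H. Klauck (2015): ``Correlation in hard distributions in communication complexity,'' arXiv:1508.05189.

Cattaneo, M. D., R. P. Masini and W. G. Underwood (2026): ``Higher-order Yurinskii coupling,'' arXiv:2611.41795.

Cattaneo, M. D. and R. R. Yu (2024): ``Strong approximations for empirical processes indexed by Lipschitz functions,'' arXiv:2406.04191.

Chen, L.-Y. and S. Lee (2019): ``Breaking the curse of dimensionality in conditional moment inequalities for discrete choice models,'' \emph{Journal of Econometrics}, 210, 482--497.

Chen, X., S. Patel and R. A. Servedio (2025): ``A mysterious connection between tolerant junta testing and agnostically learning conjunctions,'' arXiv preprint.

Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2026): ``Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions,'' arXiv:2611.21474.

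Chetverikov, D. (2018): ``Adaptive tests of conditional moment inequalities,'' \emph{Econometric Theory}, 34, 186--227.

Diakonikolas, I., D. M. Kane and L. Ren (2025): ``Faster algorithms for agnostically learning disjunctions and their implications,'' \emph{Proceedings of COLT}.

Eldan, R., D. Mikulincer and A. Zhai (2020): ``The CLT in high dimensions: quantitative bounds via martingale embedding,'' \emph{Annals of Probability}, 48, 2494--2524.

Kalai, A. T., A. R. Klivans, Y. Mansour and R. A. Servedio (2008): ``Agnostically learning halfspaces,'' \emph{SIAM Journal on Computing}, 37, 1777--1805.

Kelley, Z., S. Lovett and R. Meka (2024): ``Explicit separations between randomized and deterministic number-on-forehead communication,'' \emph{Proceedings of STOC}.

Kelley, Z. and R. Meka (2023): ``Strong bounds for 3-progressions,'' \emph{Proceedings of FOCS}.

Klivans, A. R. and R. A. Servedio (2004): ``Learning DNF in time $2^{\tilde O(n^{1/3})}$,'' \emph{Journal of Computer and System Sciences}, 68, 303--318.

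Klivans, A. R. and A. A. Sherstov (2010): ``Lower bounds for agnostic learning via approximate rank,'' \emph{Computational Complexity}, 19, 581--604.

Nisan, N. and M. Szegedy (1994): ``On the degree of Boolean functions as real polynomials,'' \emph{Computational Complexity}, 4, 301--313.

Razborov, A. A. (2003): ``Quantum communication complexity of symmetric predicates,'' \emph{Izvestiya: Mathematics}, 67, 145--159.

Rio, E. (1994): ``Local invariance principles and their application to density estimation,'' \emph{Probability Theory and Related Fields}, 98, 21--45.

Saxton, D. and A. Thomason (2015): ``Hypergraph containers,'' \emph{Inventiones Mathematicae}, 201, 925--992.

van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}, Cambridge University Press.

\endgroup

\end{document}
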